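# Points of superconvergence of wavelet models in block-oriented systems: a 2-adic obstruction for Daubechies wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wavelet model of Hasiewicz, Pawlak and Śliwiński recovers a smooth nonlinearity at the pointwise rate $N^{-p/(2p+1)}$, where $p$ is the number of vanishing moments. Its leading bias term oscillates and has zeros, so a scale tuned to the point might do better. We show that the answer is arithmetic. For every Daubechies wavelet and symmlet, no scale rule with bounded jumps improves the rate at any point where the leading bias coefficient is nonzero. With arbitrary deterministic rules, these models miss the minimax rate of each Hölder class $C^s$, $s>p$, by a power of $N$ at every point. For a general continuous, compactly supported orthonormal wavelet, a deterministic rule attains that rate somewhere if and only if certain periodic functions share a rational zero with odd denominator. For all $p$ and $s$, we construct such a wavelet with exactly $p$ vanishing moments which attains it at every dyadic rational.

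**Index Terms**

block-oriented systems, wavelet-based models, saturation, superconvergence, lower bounds.

## I. INTRODUCTION

We ask whether the pointwise accuracy of a wavelet model of a static nonlinearity is really limited by the number of vanishing moments of the wavelet. Hasiewicz, Pawlak and Śliwiński [1] introduced such models for a class of block-oriented systems; see [2] for the wider subject. If the nonlinearity and the input density have smoothness $s$ and the wavelet has $p$ vanishing moments, their Theorem 2 gives the rate $N^{-\sigma/(2\sigma+1)}$ in probability, with $\sigma=\min\{s,p\}$. They describe it as the best rate the model can guarantee. For $s\le p$ this follows from Stone's bound [3]. For $s>p$ it rests on minimizing an upper bound.

The saturation of wavelet approximations in integrated norms is well understood [4], [5], [6]. At a single point $x$ the situation is different. The leading bias at scale $K$ is a multiple of $2^{-pK}b_p(2^Kx)$, where $b_p$ is a periodic function studied by Sweldens and Piessens [4] and, in statistics, by Huang [6]. The related oscillation of the variance is discussed in [7]. Since $b_p$ changes sign, the bias may nearly disappear at selected scales.

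For splines, the corresponding function is a Bernoulli polynomial [8], whose rational zeros were found by Inkeri [9]. For Daubechies wavelets there is no such formula. The arithmetic of the four-tap scaling function was examined by Pollen [10], but we know of no result deciding whether some exceptional point can exploit the zeros of $b_p$.

In this paper we prove the following.

1. For all Daubechies wavelets and symmlets, the rate $N^{-p/(2p+1)}$ is sharp at **every** point with a nonzero leading bias coefficient. This holds for all scale rules with bounded jumps, even after a data-driven correction that is bounded in probability (Theorem 1).
2. For the same wavelets and arbitrary deterministic rules, a fixed fraction of the excess smoothness $s-p$ is lost at every point (Theorem 2).
3. For any continuous, compactly supported orthonormal wavelet, the existence of a point where a deterministic rule is minimax reduces to a question about rational points (Theorem 3).
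4. The limit $p$ is not universal. A wavelet with a single vanishing moment can be minimax for any prescribed smoothness at all dyadic rationals (Theorem 4).

The last result shows that the first two cannot follow from orthogonality and moment conditions alone. Our main observation is that the Daubechies–Lagarias matrix recursion [11], run backwards, is a contraction in the 2-adic metric for every Daubechies filter.

Sections II–IV describe the systems, the wavelets and the model. Section V contains the theorems and Section VI the conclusions. The supporting lemmas are proved in Appendices I–V.

## II. PROBLEM FORMULATION

We observe $\{(x_k,y_k)\}_{k=1}^N$, where

$$y_k=R(x_k)+v_k, \tag{1}$$

and estimate $R$ at a point $x$. The assumptions are those of [1], localized at $x$ and with nonzero noise.

**A1.** The inputs are i.i.d. with a bounded density $f$, and $f(x)>0$. The function $R$ is measurable and locally bounded.

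**A2.** The disturbance $v_k$ is a finite sum of system noises $\sum_{i\ge1}\lambda_i\gamma(x_{k-i})$ and external noises $\sum_{i\ge0}\nu_i\varepsilon_{k-i}$, with absolutely summable impulse responses. The variables $\gamma(x_k)$ and $\varepsilon_k$ are centred and square integrable. The vectors of external innovations are i.i.d. and independent of the inputs. Moreover, $\mathsf Ev_1^2>0$.

**A3.** The scaling function $\varphi$ is real, compactly supported and orthonormal to its integer translates. It is either continuous or the Haar function $I_{[0,1)}$. The wavelet $\psi$ satisfies $\int y^q\psi=0$ for $0\le q<p$, and $\mu=\int y^p\psi\ne0$.

Our $p$ is $r+1$ in [1]. We use the standard relations [12]

$$\varphi(u)=\sum_{k=0}^Lc_k\varphi(2u-k),\qquad \psi(u)=\sum_{k=0}^L(-1)^kc_{L-k}\varphi(2u-k),$$

where $c_0c_L\neq0$, $\sum c_{2k}=\sum c_{2k+1}=1$ and $\sum_n\varphi(u-n)=1$. The filter $m(z)=\frac12\sum c_kz^k$ has a zero of order $p$ at $-1$, and

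$$m(z)m(1/z)+m(-z)m(-1/z)=1. \tag{2}$$

The class $C^s$ consists of functions whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$.

## III. EXAMPLES OF WAVELETS

Fix an extension $|\cdot|_2$ of the 2-adic absolute value to the algebraic numbers. Thus $|2|_2=1/2$ and $|a+b|_2\le\max\{|a|_2,|b|_2\}$, with equality if $|a|_2\ne|b|_2$. Theorems 1 and 2 need one property of the filter.

**W.** The roots $z_1,\dots,z_L$ of $m$ are algebraic, and $2^{-1}\le|z_i-1|_2\le2^{-1/2}$ for all $i$.

*Daubechies wavelets and symmlets* [12]: Here $L=2p-1$ and, with $n=p-1$,

$$m(z)m(1/z)=(1-y)^p\sum_{k=0}^{n}a_ky^k,\qquad a_k=\binom{n+k}{k},\quad y=-\frac{(z-1)^2}{4z}.$$

Every choice of the factor $m$ satisfies W. The root $-1$ clearly does. Any other root has $\sum a_ky^k=0$. Since the $a_k$ are integers and $a_0=1$, we get $|y|_2\ge1$. Next,

$$\frac{a_n}{a_{n-l}}=\frac{2n(2n-1)\cdots(2n-l+1)}{n(n-1)\cdots(n-l+1)}.$$

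The halves of the even factors in the numerator all occur in the denominator. Hence $|a_{n-l}|_2\le2^l|a_n|_2$. If $|y|_2>2$, the term $a_ny^n$ would strictly dominate the others, so $|y|_2\le2$. Finally, $z+1/z=2-4y$ forces $|z|_2=1$, and therefore $|z-1|_2^2=|4y|_2\in[1/4,1/2]$.

*The six-tap coiflet* [12]: Its filter satisfies

$$m(1+2X)=1+4X+4X^2+(\sqrt7-3)X^3+(2\sqrt7-7)X^4+(\sqrt7-3)X^5.$$

As $|\sqrt7-3|_2=2^{-1/2}$, the Newton polygon gives four roots with $|X|_2=1$ and one with $|X|_2=2^{1/2}$. So W holds again.

## IV. IDENTIFICATION ALGORITHM

Put

$$W_K(x,y)=2^K\sum_n\varphi(2^Kx-n)\varphi(2^Ky-n),\qquad P_Kh(x)=\int W_K(x,y)h(y)\,dy.$$

After summation over the resolution levels, the model of [1] becomes

$$\hat R(x;K)=\frac{\sum_{k=1}^Ny_kW_K(x,x_k)}{\sum_{k=1}^NW_K(x,x_k)}. \tag{3}$$

We set it to zero when the denominator vanishes.

A *scale rule* is a deterministic integer sequence satisfying the consistency conditions of [1], namely $K(N)\to\infty$ and $2^{K(N)}/N\to0$. It may depend on $x$. The rule *guarantees order $\sigma$ on $C^s$ at $x$* if

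$$\hat R(x;K(N))-R(x)=O_P\big(N^{-\sigma/(2\sigma+1)}\big)$$

for every system with $R,f\in C^s$ near $x$. Order $s$ corresponds to the minimax rate.

The bias is governed by the 1-periodic functions

$$b_q(u)=\int W_0(u,y)(y-u)^q\,dy.$$

They vanish identically for $1\le q<p$, because $P_0$ reproduces polynomials of degree below $p$. For $h\in C^s$ with $h(x)=0$, Taylor's formula gives

$$P_Kh(x)=\sum_{p\le q<s}\frac{h^{(q)}(x)}{q!}2^{-qK}b_q(2^Kx)+O(2^{-sK}). \tag{4}$$

By Lemma 2 in Appendix I, a rule $K=K(N)$ guarantees order $\sigma$ on $C^s$ at $x$ if and only if

$$\sqrt{2^K/N}+2^{-sK}+\sum_{p\le q<s}2^{-qK}|b_q(2^Kx)|=O\big(N^{-\sigma/(2\sigma+1)}\big). \tag{5}$$

## V. CONVERGENCE ANALYSIS

### A. Lower bounds at every point

The following estimate is proved in Appendices II and III.

**Proposition 1:** Under W there is a constant $C$, depending only on the wavelet, with the following property. For every real $x$ and all integers $K_0\ge0$, $G\ge1$, the interval $[K_0,K_0+CG]$ contains $G$ consecutive integers $K$ with

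$$|b_p(2^Kx)|\ge2^{-CG}. \tag{6}$$

**Theorem 1:** Assume A1–A3 and W. Let $R$ and $f$ be $p$ times continuously differentiable near $x$, with

$$(Rf)^{(p)}(x)\ne R(x)f^{(p)}(x). \tag{7}$$

Let $K(N)$ be a scale rule with $\sup_N[K(N+1)-K(N)]<\infty$, and let $\hat K_N$ be any random integers with $\hat K_N-K(N)=O_P(1)$. Then for each $\delta>0$ there is $c>0$ such that

$$\limsup_{N\to\infty}\mathsf P\left\{|\hat R(x;\hat K_N)-R(x)|\ge cN^{-p/(2p+1)}\right\}\ge1-\delta.$$

*Proof:* Let $J$ bound the jumps of $K(N)$. Choose $G$ so that $\mathsf P\{|\hat K_N-K(N)|>G\}\le\delta/2$ for large $N$. By Proposition 1, there are arbitrarily late runs of $2G+J$ scales on which $|b_p(2^Kx)|\ge c_1>0$. The rule cannot jump over the middle $J$ scales of such a run. Thus, for infinitely many $N$, this lower bound holds for all $K$ with $|K-K(N)|\le G$.

Put $h=(R-R(x))f$. By (7), $h^{(p)}(x)\ne0$, and

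$$P_Kh(x)=2^{-pK}\big[h^{(p)}(x)b_p(2^Kx)/p!+o(1)\big].$$

For the above $N$ and $K$, with $N$ large, it follows that

$$|P_Kh(x)|+\sqrt{2^K/N}\ge c_22^{-pK}+\sqrt{2^K/N}\ge c_3N^{-p/(2p+1)}.$$

Apply Lemma 1 to each of the $2G+1$ rules $K(N)+j$, $|j|\le G$, and add the exceptional probabilities. For small $c$ their sum is eventually below $\delta/2$. ■

Both $K(N)$ and $\hat K_N$ may use full knowledge of the system. The rule of [1] attains $O_P(N^{-p/(2p+1)})$, so the rate in Theorem 1 is exact.

*Example 1:* One experiment in [1] uses a cubic nonlinearity, a uniform input and the Daubechies wavelet with $p=3$. Condition (7) then holds throughout $(0,1)$. At no such point does a scale of the above kind give error $o_P(N^{-3/7})$.

**Theorem 2:** Assume A1–A3 and W. There is $\theta\in(0,1)$, depending only on the wavelet, such that the following holds. If $s>p$ and some scale rule guarantees order $\sigma$ on $C^s$ at some point, then

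$$\sigma\le p+\theta(s-p).$$

*Proof:* We may assume $\sigma>p$. Put $k=(\log_2N)/(2\sigma+1)$. By (5),

$$\frac\sigma sk-O(1)\le K\le k+O(1),\qquad b_p(2^Kx)=O\big(2^{-(\sigma-p)K}\big). \tag{8}$$

Hence $\eta=s/\sigma-1\ge0$. Moreover, for a constant $c$ and every large $J$, a suitable $N$ supplies a scale $K\in[J,(1+\eta)J+c]$ with $|b_p(2^Kx)|\le c2^{-(\sigma-p)J}$.

Fix $0<a<\min\{1,\sigma-p\}/C$. Apply Proposition 1 with large $K_0$ and $G=\lceil aK_0\rceil$. The resulting run starts at some $J\in[K_0,2K_0]$, and $2^{-CG}>c2^{-(\sigma-p)J}$. The run therefore does not cover $[J,(1+\eta)J+c]$, which gives $2\eta K_0+c\ge G-1$. Letting $K_0\to\infty$, we obtain $2\eta\ge a$. Thus

$$s-\sigma=\sigma\eta\ge\frac{\sigma\min\{1,\sigma-p\}}{2C}\ge\frac{\sigma-p}{2C}.$$

Take $\theta=2C/(2C+1)$. ■

*Remark 1:* The rationals with odd denominator are the periodic points of $u\mapsto2u \bmod 1$. Taking $G$ equal to the period in Proposition 1 shows that, under W, $b_p$ vanishes at none of them. In contrast, the Bernoulli polynomials of odd degree at least three vanish at $0$.

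### B. A criterion for general wavelets

**Theorem 3:** Assume A1–A3 with $\varphi$ continuous, and let $s>p$. The following are equivalent.

1. At some point, some scale rule guarantees order $s$ on $C^s$.
2. The functions $b_q$, $p\le q<s$, have a common zero at a rational with odd denominator.
3. The points in statement 1 are dense.

For each $\sigma>p$, the points at which some rule guarantees order $\sigma$ on $C^s$ form a set of Hausdorff dimension less than one.

*Proof:* Under statement 1, relation (5) gives $K(N)=(\log_2N)/(2s+1)+O(1)$ and $b_q(2^{K(N)}x)\to0$ for $p\le q<s$. The range of $K(N)$ has bounded gaps, so Lemma 5 yields statement 2.

Let $u$ be a common zero with period $n$, and let $x-u$ be a dyadic rational. Then $2^Kx\equiv u\pmod1$ for all large multiples $K$ of $n$. The rule $K(N)=n\lfloor(\log_2N)/(n(2s+1))\rfloor$ satisfies (5) with $\sigma=s$. This proves statement 3, which implies statement 1.

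The last assertion follows from Lemma 6 and (8), whose derivation did not use W. ■

### C. Wavelets which exceed the limit

**Theorem 4:** For all integers $1\le p<S$ there is a real, continuous, compactly supported orthonormal wavelet with exactly $p$ vanishing moments and the following property. Under A1 and A2, for every $s\le S$, the rule $K(N)=\lfloor(\log_2N)/(2s+1)\rfloor$ guarantees order $s$ on $C^s$ at every dyadic rational.

*Proof:* Lemma 7 provides such a wavelet with $\sum_nn^j\psi(n)=0$ for $0\le j<S$. Evaluate $P_1-P_0$ on the function $y^q$ at the point $0$. For $1\le q<S$ this gives

$$(2^{-q}-1)b_q(0)=\sum_n\psi(n)\int(y-n)^q\psi(y)\,dy=0,$$

since the integral is a polynomial in $n$ of degree at most $q$. If $x$ is a dyadic rational, $2^Kx$ is an integer for large $K$. The sum in (5) then vanishes. ■

*Remark 2:* With $p=1$ and $s=S=10$, the bound of [1] is $N^{-1/3}$, while the model converges at the rate $N^{-10/21}$ at every number with a finite binary expansion. The convergence is not claimed to be uniform in the point.

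## VI. CONCLUSIONS

For Daubechies wavelets and symmlets, the limit on the rate in [1] is real at every point satisfying (7), for scale rules with bounded jumps. Rules with unbounded jumps cannot reach the minimax rate of a smoother class either. For other wavelets the limit can fail on a dense set by an arbitrary number of orders. These bounds concern the model (3), and do not restrict other estimators.

Two questions remain open. We do not know whether $\theta=0$ is possible in Theorem 2, that is, whether rules which skip ever longer blocks of scales can gain any power of $N$. We have also not decided whether the longer coiflets satisfy W.

## APPENDIX I
## ERROR OF THE EMPIRICAL MODEL

**Lemma 1:** Let $R$ and $f$ be continuous at $x$, and let $K=K(N)$ be a scale rule. Put $h=(R-R(x))f$ and $e_N=|P_Kh(x)|+\sqrt{2^K/N}$. Then $\hat R(x;K)-R(x)=O_P(e_N)$ and

$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\mathsf P\{|\hat R(x;K)-R(x)|\le\epsilon e_N\}=0.$$

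*Proof:* The function $w=W_K(x,\cdot)$ is $O(2^K)$ and is supported within $L2^{-K}$ of $x$. Also $\int w=1$ and $\int w^2=W_K(x,x)\asymp2^K$. Hence $N^{-1}\sum w(x_k)\to f(x)$ in probability. The numerator of the error is

$$\frac1N\sum_k[R(x_k)-R(x)]w(x_k)+\frac{\mathsf Ew(x_1)}N\sum_kv_k+\frac1N\sum_kv_k[w(x_k)-\mathsf Ew(x_1)].$$

The first term has mean $P_Kh(x)$ and variance $o(2^K/N)$. The second is $O_P(N^{-1/2})$, since $v_k$ has summable covariances.

The third is a sum of martingale differences, because $v_k$ depends only on earlier inputs and on the external noise. Put $\tau_N^2=\mathsf Ev_1^2\operatorname{var}w(x_1)/N\asymp2^K/N$. By the ergodic theorem, the conditional variances sum to $\tau_N^2(1+o_P(1))$. A summand exceeds $\epsilon\tau_N$ only if $|v_k|\ge c\epsilon\sqrt{N/2^K}$, and this threshold tends to infinity. As $v_k$ and $x_k$ are independent, the Lindeberg condition holds. By the martingale central limit theorem [13, Corollary 3.1],

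$$\hat R(x;K)-R(x)=\frac{P_Kh(x)+\tau_NZ_N}{f(x)+o_P(1)},$$

where $Z_N$ converges in law to a standard normal $Z$. The distribution functions converge uniformly, and $\sup_a\mathsf P\{|a+Z|\le\epsilon(|a|+1)\}\to0$ as $\epsilon\to0$. Both claims follow. ■

**Lemma 2:** A scale rule guarantees order $\sigma$ on $C^s$ at $x$ if and only if (5) holds.

*Proof:* Sufficiency follows from (4) and Lemma 1. For necessity, fix the noise and a density which is constant on a closed interval $U$ around $x$. Then $h$ ranges over all functions in $C^s(U)$ vanishing at $x$.

Put $\rho_N=N^{-\sigma/(2\sigma+1)}$. By Lemma 1, $e_N=O(\rho_N)$ for each such $h$. This bounds the first term of (5), and $h(y)=(y-x)^q$ bounds the sum. By the Banach–Steinhaus theorem, the functionals $h\mapsto P_Kh(x)$ have norms $O(\rho_N)$. Take a smooth bump $\chi$ with $\chi(0)=1$ and $\sup|W_0|\int|\chi|\le1/2$. The functions $h(y)=2^{-sK}[\chi(2^K(y-x))-1]$ are bounded in $C^s(U)$ and satisfy $|P_Kh(x)|\ge2^{-sK}/2$. This bounds the remaining term. ■

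## APPENDIX II
## THE TWO-SCALE RECURSION IN THE 2-ADIC METRIC

For $u\in[0,1)$ write $2u=d+u'$, with $d\in\{0,1\}$ and $u'\in[0,1)$. Put $\Phi_u(z)=\sum_{n=0}^{L-1}\varphi(u+n)z^n$. The refinement equation says that $\Phi_u=T_d\Phi_{u'}$ (cf. [11]), where $T_d$ acts on polynomials of degree below $L$ by

$$z^d(T_d\Phi)(z^2)=m(z)\Phi(z)+(-1)^dm(-z)\Phi(-z).$$

In particular, $(T_d\Phi)(1)=\Phi(1)$. Multiplying by $m(1/z)$ and using (2), we see that $T_d\Phi$ determines $\Phi$ modulo $m(-z)$ in the ring of Laurent polynomials. Since $m$ has degree $L$ and $m(0)\ne0$, the map $T_d$ is invertible, and

$$T_d^{-1}\Phi\equiv z^dm(1/z)\Phi(z^2)\pmod{m(-z)}. \tag{9}$$

Next, apply $P_1-P_0$ to $y^p$. This gives

$$2^{-p}b_p(2u)-b_p(u)=\mu\sum_n\psi(u-n)=\mu\sum_j(-1)^j\varphi(2u-j).$$

With $\beta=b_p/(2^p\mu)$ we obtain the linear recursion

$$\Phi_{u'}=T_d^{-1}\Phi_u,\qquad \beta(u')=2^p\beta(u)+(-1)^d\Phi_{u'}(-1). \tag{10}$$

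Expand a Laurent polynomial with algebraic coefficients as $F=\sum_{k\ge0}F_k(z-1)^k$. For $\rho<1$ let $\|F\|_\rho=\max_k|F_k|_2\rho^k$. These Gauss norms are ultrametric, multiplicative and nondecreasing in $\rho$, and $\|z\|_\rho=1$. If $|a-1|_2\le\rho$, termwise estimation gives

$$|F(a)|_2\le\|F\|_\rho,\qquad\left\|\frac{F-F(a)}{z-a}\right\|_\rho\le\frac{\|F\|_\rho}{\rho}. \tag{11}$$

Write $\|\cdot\|=\|\cdot\|_{1/2}$. In particular, $|F(-1)|_2\le\|F\|$.

**Lemma 3:** Under W there are Laurent polynomials $H_0,H_1$ with $\|H_d\|\le1$ and $|H_d(-1)|_2=1$ such that

$$\|T_d^{-1}\Phi-\Phi(1)H_d\|\le2^{-1/2}\|\Phi\|$$

for all $\Phi$ of degree below $L$ with algebraic coefficients.

*Proof:* Let $\rho=2^{-1/2}$ and $\kappa=\prod(1-z_i)^{-1}$. Condition W gives

$$|z_i|_2=1,\qquad|1+z_i|_2\le|1-z_i|_2\le\rho,\qquad|1+z_i^2|_2=|(1-z_i)^2+2z_i|_2\le\rho^2.$$

Put

$$M(z)=m(-z)=\kappa\prod(-z-z_i),\qquad M^*(z)=z^Lm(1/z)=\kappa\prod(1-z_iz).$$

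Since $|1-z_i|_2\ge1/2$, the $i$th linear factor in either product has $\|\cdot\|$-norm at most $|1-z_i|_2$. Hence $\|M\|,\|M^*\|\le1$.

Let $E=M^*-(\prod z_i)M$ and $H_d=z^{d-L}E$. Then $\|H_d\|\le1$. As $M^*(-1)=0$ and $M(-1)=1$, we also have $|H_d(-1)|_2=1$.

Now expand $M^*$ using $1-z_iz=z_i(-z-z_i)+(1+z_i^2)$. The term containing no factor $1+z_i^2$ cancels in $E$. Therefore

$$\|H_d\|_\rho\le|\kappa|_2\,\rho^{L+1}.$$

From $\|z^2-1\|_\rho=1/2$ and $\|z^2-1\|=1/4$ we get

$$\|\Phi(z^2)\|_\rho\le\|\Phi\|,\qquad\|\Phi(z^2)-\Phi(1)\|\le\tfrac12\|\Phi\|.$$

By (9), $T_d^{-1}\Phi$ is the remainder of $H_d(z)\Phi(z^2)$ on division by $M$. Divide successively by the $L$ factors $z+z_i$ and apply (11) each time. This yields

$$T_d^{-1}\Phi=H_d(z)\Phi(z^2)-MQ,\qquad\|Q\|\le\|Q\|_\rho\le\frac{\|H_d\|_\rho\|\Phi\|}{|\kappa|_2\,\rho^L}\le\rho\|\Phi\|.$$

Hence $T_d^{-1}\Phi-\Phi(1)H_d=H_d[\Phi(z^2)-\Phi(1)]-MQ$ has norm at most $\rho\|\Phi\|$. ■

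We now run (10) from an arbitrary algebraic initial vector.

**Lemma 4:** Assume W. Let $\Phi^{(0)}(1)=1$, and let $\beta^{(0)}$ and the coefficients of $\Phi^{(0)}$ be algebraic, of 2-adic absolute value at most $2^n$, where $n\ge1$ is an integer. For any binary digits $d_1,d_2,\dots$ define

$$\Phi^{(K)}=T_{d_K}^{-1}\Phi^{(K-1)},\qquad\beta^{(K)}=2^p\beta^{(K-1)}+(-1)^{d_K}\Phi^{(K)}(-1).$$

Then $|\beta^{(K)}|_2=1$ for all $K>3n$.

*Proof:* We have $\Phi^{(K)}(1)=1$ throughout. Lemma 3 gives $\|\Phi^{(K)}\|\le\max\{1,2^{n-K/2}\}$, and so $|\beta^{(K)}|_2\le2^n$ for all $K$.

For $K>2n$, Lemma 3 shows that $\Phi^{(K)}(-1)$ is within $2^{-1/2}$ of $H_{d_K}(-1)$. Thus $|\Phi^{(K)}(-1)|_2=1$ and $|\beta^{(K)}|_2\le\max\{1,|\beta^{(K-1)}|_2/2\}$. It follows that $|\beta^{(K)}|_2\le1$ for $K\ge3n$. For $K>3n$, the second summand defining $\beta^{(K)}$ strictly dominates the first. ■

## APPENDIX III
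## PROOF OF PROPOSITION 1

Replacing $x$ by the fractional part of $2^{K_0}x$, we may take $K_0=0$ and $x\in[0,1)$. It suffices to prove (6) for $\beta$.

Let $d_1,d_2,\dots$ be the binary digits of $x$, and let $\mathbb F$ be the number field generated by the $c_k$. In the recursion of Lemma 4, $\beta^{(K)}$ is a linear form $\ell_K$ in the $L+1$ initial coordinates, with coefficients in $\mathbb F$. Let $e$ be the form $\Phi^{(0)}(1)$. By (10), the real vector $X_x=(\Phi_x,\beta(x))$ satisfies

$$e(X_x)=1,\qquad\ell_K(X_x)=\beta(2^Kx). \tag{12}$$

We first record Liouville's estimate. Let $t\ge1$ be an integer, and let $\Delta$ be a nonzero minor of the matrix with rows $e,\ell_0,\dots,\ell_t$. For a fixed integer $D$, the number $D^t\Delta$ is an algebraic integer whose conjugates have modulus at most $2^{O(t)}$. Its norm is a nonzero integer of modulus at most $2^{O(t)}$. Hence both $|\Delta|$ and $|\Delta|_2$ lie between $2^{-O(t)}$ and $2^{O(t)}$. So there is an integer $C_1\ge1$, independent of the digits, such that every ratio of such minors is at most $2^{C_1t}$ in both absolute values.

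Put $A=3C_1+1$ and $C=(C_1+1)A^{L+2}$. Call $K$ *small* if $|\beta(2^Kx)|<2^{-CG}$. Suppose that every run of $G$ consecutive integers in $[0,CG]$ contains a small one.

Let $V(t)$ be the $\mathbb F$-span of the forms $\ell_K$ with $K\le t$ small. These spaces increase and have dimension at most $L+1$. Consequently $V(t)=V(At)$ for some $t=A^jG$ with $0\le j\le L+1$.

*Case 1: $e\in V(t)$.* By Cramer's rule, $e$ is a combination of at most $L+1$ forms $\ell_K$ with small $K\le t$, with coefficients of modulus at most $2^{C_1t}$. Then (12) gives $1\le(L+1)2^{C_1t-CG}<1$, a contradiction.

*Case 2: $e\notin V(t)$.* By Cramer's rule there is $X\in\mathbb F^{L+1}$ annihilated by $V(t)$, with $e(X)=1$ and with coordinates of 2-adic absolute value at most $2^{C_1t}$. Lemma 4 gives $\ell_K(X)\neq0$ for every $K>3C_1t$. Since $t\ge G$, the interval $(3C_1t,At]$ contains a small $K$. For this $K$ we have $\ell_K\in V(At)=V(t)$, and so $\ell_K(X)=0$. This is again a contradiction. ■

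## APPENDIX IV
## ZEROS OF THE BIAS FUNCTIONS

Let $\varphi$ be continuous and $s>p$. Let $\mathcal V\subset C[0,1]$ be the span of the functions $u^i\varphi(u+n)$, for integers $0\le i<s$ and $0\le n<L$. It contains $b_q$ for $q<s$. Because $T_d$ is invertible, the substitution $A_dF(u)=F((u+d)/2)$ maps $\mathcal V$ onto itself.

Write $[\omega]$ for the number with binary digit sequence $\omega$. For a finite word $w$, define $A_wF([\omega])=F([w\omega])$. This is a composition of the maps $A_d$.

**Lemma 5:** Suppose that $b_q(2^Kx)\to0$ for all $p\le q<s$ along one infinite set of scales with bounded gaps. Then these functions have a common zero at a rational with odd denominator.

*Proof:* Let $G$ bound the gaps. The limit points of the shifted digit sequences of $x$ contain a minimal subshift $\Omega$. Let $\Omega_j$ consist of those $\omega\in\Omega$ whose $j$th shift represents a common zero. By continuity, the closed sets $\Omega_0,\dots,\Omega_G$ cover $\Omega$. One of them, say $\Omega_j$, therefore has nonempty interior in $\Omega$. It contains all sequences of $\Omega$ beginning with some word $w$ which occurs in $\Omega$ and is longer than $j$. Let $w'$ be $w$ without its first $j$ digits.

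For a word $a$ occurring in $\Omega$, put

$$I(a)=\{F\in\mathcal V: F([\omega])=0\text{ whenever }a\omega\in\Omega\}.$$

Then $A_{w'}b_q\in I(w)$. Extending a word to the left can only enlarge $I$. As $\mathcal V$ is finite-dimensional, we may extend $w$ so that no further left extension enlarges $I(w)$.

By minimality there is a word $v$ ending in $w$ such that $wv$ occurs in $\Omega$. Then $A_vI(w)\subset I(wv)=I(w)$. Fix $\omega$ with $w\omega\in\Omega$. Every $F\in I(w)$ vanishes at $[v^n\omega]$ for all $n$, and hence at $[vvv\dots]$. Thus $b_q([w'vvv\dots])=0$. Since $w'$ is a suffix of $v$, this digit sequence is purely periodic. ■

**Lemma 6:** For $a>0$, the set of $x$ with $\liminf_K2^{aK}|b_p(2^Kx)|<\infty$ has Hausdorff dimension less than one.

*Proof:* We have $b_p\not\equiv0$, since otherwise $P_0$ would reproduce $y^p$ and $\mu$ would vanish. Choose $\lambda\in(0,1)$ with $\|A_dF\|_\infty\ge\lambda\|F\|_\infty$ on $\mathcal V$. By equicontinuity of the unit ball, there is $n$ such that each $F\in\mathcal V$ satisfies $|F|\ge\|F\|_\infty/2$ on some dyadic interval of length $2^{-n}$.

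Applying this repeatedly, we cover $\{u\in[0,1]:|b_p(u)|<\lambda^{jn}\|b_p\|_\infty/2\}$ by $(2^n-1)^j$ intervals of length $2^{-jn}$. Take $j=\lfloor cK\rfloor$, where $c>0$ satisfies $\lambda^{cn}>2^{-a}$. Modulo one, our set lies in the upper limit over $K$ of unions of $2^K(2^n-1)^j$ intervals of length $2^{-K-jn}$. Its dimension is at most $[1+c\log_2(2^n-1)]/(1+cn)<1$. ■

## APPENDIX V
## WAVELETS WITH VANISHING DISCRETE MOMENTS

**Lemma 7:** For all integers $p,S\ge1$ there is a wavelet satisfying A3, with $\varphi$ continuous, such that $\sum_nn^j\psi(n)=0$ for $0\le j<S$.

*Proof:* We start from a filter of Meyer type and perturb it to a finite one. Use the frequency variable $\xi$, with $z=e^{-i\xi}$, and fix $r=p+S$. A *filter* is now a smooth $2\pi$-periodic function with real Fourier coefficients such that $m(0)=1$ and $|m(\xi)|^2+|m(\xi+\pi)|^2=1$. Put

$$\tilde m(\xi)=e^{-i\xi}\,\overline{m(\xi+\pi)},\qquad U_mF(\xi)=(mF)(\xi/2)+(mF)(\xi/2+\pi).$$

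Consider a trigonometric polynomial filter with continuous $\varphi$. The function $\Phi(\xi)=\sum\varphi(n)e^{-in\xi}$ satisfies $\Phi=U_m\Phi$ and $\Phi(0)=1$. Up to an irrelevant sign and integer shift of $\psi$, we also have $\sum\psi(n)e^{-in\xi}=U_{\tilde m}\Phi$.

*Step 1: the initial filter.* The function $e^{i\vartheta}\cos\chi$ is a filter whenever $\chi(\xi)-\xi/2$ is smooth, odd and $\pi$-periodic, and $\vartheta(\xi)+\xi/2$ is smooth, odd and $2\pi$-periodic. Choose $\chi$ nondecreasing, with $\chi=\vartheta=0$ on $[-0.4\pi,0.4\pi]$, and with $\chi=\pi/4$, $\vartheta=\pi/2$ near $\pi/2$. The resulting filter $m_*$ has no zero on $[-\pi/2,\pi/2]$ and equals $\pm i/\sqrt2$ near $\pm\pi/2$.

If $m$ equals $1$ on $[-0.4\pi,0.4\pi]$ and $0$ on $[0.6\pi,1.4\pi]$, as $m_*$ does, induction on $n\ge1$ gives

$$U_m^nF(\xi)=\sum_{\eta\in\xi+2\pi\mathbb Z,\ |\eta|<1.2\pi}m(\eta/2)F(2^{-n}\eta). \tag{13}$$

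Thus $U_{m_*}^n$ has norm $O(2^{-n})$ on the $r$ times continuously differentiable periodic functions vanishing at $0$. Below, closeness refers to this $C^r$ norm.

For $m$ near $m_*$ with $m(0)=1$ and $m(\pi)=0$, the operator $I-U_m$ is therefore invertible on that space. So $U_m$ has a unique fixed point $\Phi_m$ with $\Phi_m(0)=1$, and it depends smoothly on $m$. Put $\Psi_m=U_{\tilde m}\Phi_m$ and

$$\Gamma(m)=\Big(\big(i^jm^{(j)}(\pi)\big)_{1\le j\le p},\ \big(i^j\Psi_m^{(j)}(0)\big)_{0\le j<S}\Big)\in\mathbb R^{p+S}.$$

For $m$ as in (13),

$$\Phi_m(\xi)=m(\xi/2)+m(\xi/2+\pi),\qquad\Psi_m(\xi)=-e^{-i\xi/2}\Phi_m(\pi+\xi/2)\ \text{ near }\xi=0. \tag{14}$$

Hence $\Gamma(m_*)=0$.

*Step 2: polynomial filters near $m_*$ give continuous orthonormal wavelets.* Such a filter has no zero on $[-\pi/2,\pi/2]$, which is sufficient for orthonormality [12, Ch. 6]. For continuity, use the norm $\sup|F(\xi)/\sin(\xi/2)|$. By (13), $U_{|m_*|}^n$ has norm $O(2^{-n})$. Since $|m-m_*|\le c\|m-m_*\|_{C^1}|\cos(\xi/2)|$, the operator $U_{|m|}$ is close to $U_{|m_*|}$, and its powers also decay geometrically. From $\hat\varphi(\xi)=\prod_{j\ge1}m(2^{-j}\xi)$ and $|m|\le1$,

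$$\int_{2^{n-1}\pi\le|\xi|\le2^n\pi}|\hat\varphi|\le\sqrt2\int_{-\pi}^{\pi}U_{|m|}^n|\sin(\cdot/2)|.$$

Thus $\hat\varphi$ is integrable and $\varphi$ is continuous.

*Step 3: polynomial filters approximate $m_*$.* This is the density argument for polynomial loops of [14, Section 3.5]; see also [15]. Write $\sqrt2\,m(\xi)=a(2\xi)+e^{-i\xi}b(2\xi)$. A filter then corresponds to the $SU(2)$-valued loop $\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}$, with real Fourier coefficients.

Let $\mathcal H$ be the $C^r$ closure of the group of polynomial loops of this kind. By the Lie–Trotter product and commutator formulas, the loops $X$ with $e^{tX}\in\mathcal H$ for all real $t$ form a closed Lie algebra. It contains

$$X_k=\begin{pmatrix}0&e^{ik\xi}\\-e^{-ik\xi}&0\end{pmatrix},$$

because $X_k^2=-I$. It also contains $[X_0,X_k]=2i\sin(k\xi)\operatorname{diag}(1,-1)$. Hence it contains every smooth $\mathfrak{su}(2)$-valued loop with real Fourier coefficients.

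Linear interpolation from $(\chi,\vartheta)$ to $(\xi/2,-\xi/2)$ joins $m_*$ to the Haar filter, whose loop is constant. The loop of $m_*$ is therefore a constant rotation times finitely many exponentials of such loops, and it lies in $\mathcal H$. A small constant rotation restores $m(0)=1$ in its polynomial approximants.

*Step 4: the derivative of $\Gamma$ at $m_*$ is onto.* Consider directions $\gamma(2\xi)\tilde m_*(\xi)$, where $\gamma$ is smooth and $2\pi$-periodic, has real Fourier coefficients, and vanishes at $0$. Near $\pi$ such a direction equals $e^{-i\xi}\gamma(2\xi)$. The first $p$ coordinates of $\Gamma$ can thus be varied freely.

If $\gamma$ is supported near $\pi$, these coordinates do not change and (14) still applies. The variation of $\Psi_m$ near $0$ is then $-\sqrt2e^{-3i\xi/4}\gamma(\pi+\xi/2)$. So the last $S$ coordinates can be varied freely as well. By density and linearity, there are trigonometric polynomials $\gamma_1,\dots,\gamma_{p+S}$ of the above kind whose directions are mapped to the standard basis.

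*Step 5: an exact solution.* For small $t\in\mathbb R^{p+S}$ put $\gamma_t=\sum t_j\gamma_j$. Let $\alpha_t$ be the outer Fejér–Riesz factor of $1-|\gamma_t|^2$. It is a polynomial with real coefficients, is continuous in $t$, and satisfies $\alpha_t=1+O(|t|^2)$ and $\alpha_t=1$ at $\xi=0$. For any filter $m$,

$$m^t(\xi)=\alpha_t(2\xi)m(\xi)+\gamma_t(2\xi)\tilde m(\xi)$$

is a filter, and it is polynomial if $m$ is. By Step 4, $\Gamma(m_*^t)=t+o(|t|)$.

Choose a small $\epsilon$, and then, by Step 3, a polynomial filter $m$ close to $m_*$. We can arrange that for all $|t|\le\epsilon$, Step 2 applies to $m^t$ and $|\Gamma(m^t)-t|\le\epsilon/2$. Let $y$ have $p$th coordinate $\epsilon/2$ and all other coordinates zero. By Brouwer's theorem, the map $t\mapsto t-\Gamma(m^t)+y$ has a fixed point in the ball $|t|\le\epsilon$. There $\Gamma(m^t)=y$. Thus $m^t$ has a zero of order exactly $p$ at $\pi$, and $\Psi_{m^t}$ has a zero of order at least $S$ at $0$. ■
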